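# Autonomous Neural Hybrid Equations: Approximation Rates with Learned Flow and Jump Sets

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper bounds the error of neural hybrid equations that learn their flow and jump sets and decide by themselves when to jump. Near grazing or simultaneous events, an arbitrarily small error in these sets can change a solution by an amount of order one. Our main result controls this effect on average over initial conditions, with no transversality or dwell-time assumption. The key hypothesis is a lower bound on the determinants of the saltation matrices, which holds for Newtonian impacts with positive restitution. Uniform errors of size ε in all of the data then give a mean graphical error $O(\varepsilon)$ for analytic systems and $O(\varepsilon^{1-(J+1)/k})$ for $C^k$ systems, where J bounds the number of jumps. In dimension n, ReLU networks with N neurons attain mean-square error $O(1/N)$ when $k>n/2+J+1$. Examples show that the linear order is optimal, that a loss growing with J is unavoidable, and that no rate holds if the determinant condition is omitted.**

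## I. Introduction

A predictive model of a hybrid system must determine when the state jumps. Neural event functions [4] and neural hybrid automata [5] learn this timing from data. The approximation theory developed by Sanfelice [3] and by Ochoa and Sanfelice [1] addresses the flow and jump maps. In particular, [1] states an $O(1/N)$ mean-square rate for a network with N neurons that is made to jump whenever the nominal system does. It leaves open how to quantify the error when the flow and jump sets are approximated too, so that the jumps fall out of alignment. This paper answers that question for systems with smooth guards.

Available robustness results do not give such a rate. The theory of well-posed hybrid systems provides semicontinuity of solutions without a modulus [2], [6]. The convergence rates in [7] concern orbitally stable solutions. The approximation results in [8] concern piecewise-smooth vector fields with prescribed switching hyperplanes. The closest result we know of is due to Tripathi and Raissi [9, Thm. 1], who bound the error linearly around one solution whose events are transversal and triggered by one guard at a time. Both their constant and their range of validity depend on that solution. On a set of initial conditions one must also handle grazing, where an error ε can become $\sqrt\varepsilon$ [10] or change the number of jumps. Iterating a square-root estimate over J jumps leads to $\varepsilon^{2^{-J}}$.

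We prove the following:

1) Under a determinant condition and two geometric conditions, the worst-case graphical error, integrated over initial conditions, is $O(\varepsilon)$ for analytic data and $O(\varepsilon^{1-(J+1)/k})$ for $C^k$ data.
2) For systems with regular tangencies and resets that land away from the guards, the linear bound holds for almost every reset without the determinant condition.
3) Autonomous ReLU networks of fixed depth recover the $O(1/N)$ rate of [1] when $k>n/2+J+1$.
4) The $C^k$ exponent cannot exceed $(1-1/k)^J$, and the bi-Lipschitz hypothesis of [1] cannot replace the determinant condition.

The proof treats all jump times as independent variables and estimates volumes in the enlarged space. Its use of piecewise Taylor polynomials and tame geometry follows Yomdin's approach to quantitative Sard theorems [11]. Neighborhoods of singularity sets were estimated for exact orbits of dispersing billiards in [12], by algebraic methods, and in [13]. Volume transport across jumps is studied in [14]. Our determinant condition is analogous to bounded compression for flows of rough vector fields [15]. All proofs are in the Appendix.

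## II. Preliminaries

### A. Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\mathbb B$ for the closed unit ball, and $\operatorname{vol}$ for Lebesgue outer measure. Integrals of worst-case errors are upper integrals. An *n-frame* is a matrix with n orthonormal columns. The projection onto the first n coordinates is $\pi$.

Solutions to hybrid systems are as in [1], [2]. The set $\mathcal S^{\le\tau}_{\mathcal H}(x)$ consists of the maximal solutions to $\mathcal H$ from x, restricted to hybrid times with $t+j\le\tau$. The Hausdorff distance between the graphs of $\phi$ and $\psi$ is $d_{\rm gph}(\phi,\psi)$.

### B. Neural Networks

A neural network is an alternating composition of affine maps and componentwise continuous activations. The ReLU activation is $s\mapsto\max\{0,s\}$.

**Proposition 2.1** (Uniform Rates [16, Thm. 1.1])**.** *Given $n,k\ge1$, there exist a depth and a constant c such that, for each $u\in C^k([0,1]^n)$ and each integer $W\ge2$, some ReLU network $\hat u$ of that depth and of width at most $cW\log W$ satisfies $\sup_{[0,1]^n}|u-\hat u|\le c\|u\|_{C^k}W^{-2k/n}$.*

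### C. Definable Sets

A set or map is *definable* if it is described by a first-order formula over the reals involving polynomials and restrictions of real analytic functions to compact cubes. A definable family is one that is definable jointly with its parameters.

**Proposition 2.2** (Tameness [17])**.**

*(i) If $Z_\lambda\subset\mathbb R^m$ is a definable family, there is a definable family of maps $\zeta_\lambda:\pi Z_\lambda\to Z_\lambda$ with $\pi\circ\zeta_\lambda=\mathrm{id}$.*

*(ii) A definable map on $A\subset\mathbb R^n$ is $C^1$ on an open set $U\subset A$ with $\operatorname{vol}(A\setminus U)=0$.*

*(iii) The number of connected components of the members of a definable family is bounded.*

## III. Approximation via Autonomous Neural Hybrid Equations

Let $n\ge2$. The nominal data are a forward complete vector field f on $\mathbb R^n$ with flow $\Phi_s$, guard functions $h_a:\mathbb R^n\to\mathbb R$, and resets $g_a:\mathbb R^n\to\mathbb R^n$, for labels $a\in\{1,\dots,p\}$. All are at least $C^2$.

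The crossing speed of guard a is $v_a:=\nabla h_a^\top f$. Its *event function* $d_a$ is either $h_a$ or $\min\{h_a,v_a\}$. The second choice disables the jump while the state moves away from the guard. With $\bar d:=\max_a d_a$, the system is

$$\mathcal H:\ \begin{cases}\dot x=f(x)& x\in C:=\{\bar d\le0\}\\ x^+=g_a(x)& x\in D_a:=\{d_a\ge0\}.\end{cases}\tag{1}$$

When several jumps are enabled, any of them may occur. For $p=1$, this is a hybrid equation in the sense of [1]. Initial conditions lie in $X:=\{x:h_a(x)\le0\ \forall a\}$.

Given x, labels $a_0,a_1,\dots$ and durations $s_0,s_1,\dots\ge0$, the *free trajectory* flows and jumps as prescribed, ignoring C and $D_a$. Its flow intervals start at $x_i$ and end at $y_i$, where

$$x_0:=x,\qquad y_i:=\Phi_{s_i}(x_i),\qquad x_{i+1}:=g_{a_i}(y_i),\qquad t_i:=\textstyle\sum_{l<i}s_l.\tag{2}$$

We fix $\tau>0$, $J:=\lfloor\tau\rfloor$, and a compact set $K\subset X$. We also fix a closed cube $K'\supset K$ of side $R\ge\tau$, and a closed cube Q whose interior contains the closed unit neighborhood of all free trajectories with $x\in K'$ and $s_0,\dots,s_J\in[0,R]$, up to and including $x_{J+1}$.

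### A. Autonomous Neural Hybrid Equations

**Definition 3.1** (Autonomous Neural Hybrid Equation)**.** *An autonomous neural hybrid equation $\hat{\mathcal H}$ is a system of the form (1) in which $f,g_a,d_a$ are replaced by neural networks $\hat f,\hat g_a,\hat d_a$. It is ε-accurate if each network is within ε of its nominal counterpart on Q.*

The system $\hat{\mathcal H}$ receives nothing from $\mathcal H$ except the initial condition. Accuracy of derivatives is not required. We measure the error by

$$\mathcal E(x):=\sup\{d_{\rm gph}(\phi,\psi):\phi\in\mathcal S^{\le\tau}_{\mathcal H}(x),\ \psi\in\mathcal S^{\le\tau}_{\hat{\mathcal H}}(x)\}.$$

To treat all ε-accurate models at once, consider the inflated system

$$\mathcal H^\varepsilon:\ \begin{cases}\dot x\in f(x)+\varepsilon\mathbb B& \bar d(x)\le\varepsilon\\ x^+\in g_a(x)+\varepsilon\mathbb B& d_a(x)\ge-\varepsilon.\end{cases}$$

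Let $\Delta_\varepsilon(x)$ be the diameter of $\mathcal S^{\le\tau}_{\mathcal H^\varepsilon}(x)$ with respect to $d_{\rm gph}$.

**Lemma 3.2** (Enclosure)**.** *There exists $c_0$ such that the following holds for small ε and all $x\in K$. While $t+j\le\tau$, each solution to $\mathcal H^\varepsilon$ from x stays within $c_0\varepsilon$ of the free trajectory with the same labels and durations. Maximal solutions from x to $\mathcal H$, to $\mathcal H^\varepsilon$, and to any ε-accurate $\hat{\mathcal H}$ reach a hybrid time with $t+j\ge\tau$. Moreover, $\mathcal E(x)\le\Delta_\varepsilon(x)\le\operatorname{diam}Q+2\tau$.*

### B. A Mean Tube Bound

Define the margin and the set of regular event points of guard a by

$$m_a:=\min\{v_a,\ \min_{b\ne a}(-h_b)\},\qquad \Gamma_a:=\{y\in Q:h_a(y)=0,\ m_a(y)>0\}.$$

The margin tends to zero as one approaches a grazing point or an intersection of guards. On $\Gamma_a$, the saltation matrix [18] is

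$$\Xi_a:=Dg_a+\frac{(f\circ g_a-Dg_a\,f)\nabla h_a^\top}{v_a}.$$

It agrees with $Dg_a$ on $\nabla h_a^\perp$ and maps f to $f\circ g_a$.

**Assumption 3.3.** *There exists $\kappa\in(0,1]$ such that:*

*(A1) On Q, $|\nabla h_a|\ge\kappa$ wherever $|h_a|\le\kappa$. For $b\neq a$, $|\lambda_1\nabla h_a+\lambda_2\nabla h_b|\ge\kappa|(\lambda_1,\lambda_2)|$ for all real $\lambda_1,\lambda_2$ wherever $|h_a|,|h_b|\le\kappa$.*

*(A2) $|\det\Xi_a(y)|\ge\kappa$ for all $y\in\Gamma_a$.*

*(A3) $g_a(y)\in X$ and $\bar d(g_a(y))\le-\kappa\,m_a(y)$ for all $y\in\Gamma_a$.*

**Remark 3.4** (On the Assumption)**.** *By compactness, (A1) holds if the guards are regular level sets with pairwise independent normals where they meet. It does not involve f. Condition (A3) says that a reset clears the jump set in proportion to the margin, and it holds whenever resets send the guards into $\{\max_b h_b<0\}$. The flow may be tangent to the guards to any order, jumps may be arbitrarily close in time, and $\|\Xi_a\|$ may be unbounded.*

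**Theorem 3.5** (Mean Tube Bound)**.** *Suppose Assumption 3.3 holds. Let*

- *$\theta:=1$ if $f,g_a,h_a$ are real analytic;*
- *$\theta:=1-(J+1)/k$ if they are $C^k$ with $k\ge J+2$.*

*Then there exist $c,\varepsilon_0>0$ such that, for all $\varepsilon\in(0,\varepsilon_0]$,*

$$\int_K\Delta_\varepsilon(x)\,dx\le c\,\varepsilon^\theta.\tag{3}$$

*For x outside a subset of K of volume at most $c\varepsilon^\theta$, all maximal solutions to $\mathcal H^\varepsilon$ from x trigger the same sequence of guards up to τ. Every ε-accurate autonomous neural hybrid equation satisfies*

$$\int_K\big(\mathcal E(x)+\mathcal E(x)^2\big)\,dx\le c\,\varepsilon^\theta.\tag{4}$$

*In the $C^k$ case, c and $\varepsilon_0$ depend only on $n,p,k,\tau,\kappa,K',Q$ and a bound on the $C^k(Q)$ norms of the data.*

For analytic systems, the mean error of the autonomous model thus has the same order as the error of the synchronized model in [1, Prop. 3.8]. Since (3) concerns $\mathcal H^\varepsilon$, it also covers adversarial disturbances that vary with time and with the initial condition.

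The next result shows that, in a natural class of systems, failure of the linear bound is exceptional even when (A2) does not hold.

**Theorem 3.6** (Generic Resets)**.** *Suppose the data are $C^\infty$, (A1) holds, and*

*(i) $\nabla h_a$ and $\nabla v_a$ are independent on $\{h_a=v_a=0\}$;*

*(ii) $\max_bh_b(g_a(y))<0$ for all $y\in X$ with $h_a(y)=0$.*

*Then, for almost every sufficiently small tuple $q=(q_1,\dots,q_p)$ of polynomial maps $\mathbb R^n\to\mathbb R^n$ of degree at most J, the system with resets $g_a+q_a$ satisfies (3) and (4) with $\theta=1$, for some $c,\varepsilon_0>0$ depending on q.*

## IV. Approximation Rates for ReLU Networks

Theorem 3.5 converts any uniform approximation rate for functions into a rate for solutions. With Proposition 2.1, it gives an autonomous counterpart of [1, Thm. 4.2].

**Theorem 4.1.** *Suppose Assumption 3.3 holds, $f,g_a\in C^k$, $h_a\in C^{k+1}$, and $k\ge J+2$. Then there exists $c>0$ such that, for each sufficiently large N, some autonomous ReLU neural hybrid equation with at most N neurons, and with depth depending only on n and k, satisfies*

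$$\int_K\mathcal E(x)^2\,dx\le c\Big(\frac{\log N}{N}\Big)^{2(k-J-1)/n}.$$

*In particular, the mean-square error is $O(1/N)$ when $k>n/2+J+1$.*

The synchronized result in [1] asks for slightly more than $n/2$ Sobolev derivatives and allows arbitrary closed sets, since those sets are supplied to the model. Theorem 4.1 asks for about one further derivative per flow interval. Section V shows that a loss of this kind in (3) is unavoidable.

## V. Examples

### A. Mechanical Systems with Impacts

Let $x=(r,u)$ consist of position and velocity, with forward complete dynamics $\dot r=u$, $\dot u=A(r,u)$ and a positive definite mass matrix $M(r)$. Consider constraints $h_a(r)\le0$ satisfying (A1), and take $d_a=\min\{h_a,v_a\}$. Newton's impact law with restitution $\lambda_a>0$ is

$$g_a(r,u)=\Big(r,\ u-\frac{(1+\lambda_a)\,\nabla h_a^\top u}{\nabla h_a^\top M^{-1}\nabla h_a+h_a^2}\,M^{-1}\nabla h_a\Big).$$

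The term $h_a^2$ vanishes on the guard and only serves to extend the formula away from it.

On the guard, $Dg_a$ is block triangular with determinant $-\lambda_a$, and $v_a\circ g_a=-\lambda_av_a$. Also, $h_a\circ g_a=h_a$ gives $\nabla h_a^\top Dg_a^{-1}=\nabla h_a^\top$. The formula for the determinant of a rank-one update yields

$$\det\Xi_a=\det Dg_a\cdot\frac{v_a\circ g_a}{v_a}=\lambda_a^2.$$

On $\Gamma_a$, we have $d_a\circ g_a\le-\lambda_av_a$ and $d_b\circ g_a\le h_b$ for $b\ne a$. Hence (A2) and (A3) hold.

The linear bound therefore applies to all such systems with analytic data. These include impact oscillators, billiards with analytic walls that meet transversally, and finite systems of elastic or partially elastic hard balls. The bouncing ball of [1, Sec. V] is the case $h(r)=-r$, and K may contain its Zeno equilibrium.

### B. Limits of the Bounds

**Proposition 5.1** (Lower Bounds)**.** *Each of the following holds for planar $C^\infty$ systems with one guard, an area-preserving bi-Lipschitz reset, and unique solutions from X.*

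*(i) There are an affine system satisfying Assumption 3.3 and ε-accurate models for which $\int_K\mathcal E$ and $\int_K\mathcal E^2$ are at least $c\varepsilon$, with $c>0$.*

*(ii) Let $k\ge2$ and let $\tau>1$ be a noninteger. There are systems $\mathcal H_\varepsilon$, $0<\varepsilon<1$, satisfying Assumption 3.3 with common $K,Q,\kappa$ and common $C^k(Q)$ bounds, for which $\int_K\Delta_\varepsilon\ge c\,\varepsilon^{(1-1/k)^J}$, with $c>0$.*

*(iii) Let $1<\tau<2$ and let ω be nondecreasing with $\omega(0^+)=0$. There is a system satisfying (A1) and (A3) for which $\int_K\Delta_\varepsilon\ge\omega(\varepsilon)$ for all small ε.*

For noninteger τ, the best exponent that is uniform over the $C^k$ class thus lies between $1-(J+1)/k$ and $(1-1/k)^J=1-J/k+O(J^2/k^2)$.

## VI. Conclusions

Neural hybrid equations can learn their flow and jump sets and still converge at a quantitative rate, even in the presence of grazing and simultaneous events. A lower bound on the saltation determinant takes the place of transversality. The exact $C^k$ exponent, explicit dependence of the constants on τ, and plastic impacts, for which $\lambda_a=0$, remain open.

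## Appendix

Below, ε is small, and c denotes constants with the dependence allowed in the relevant statement.

### A. Proof of Lemma 3.2

As in [1, Prop. 3.8], apply Grönwall's inequality on each flow interval and the Lipschitz bound for $g_a$ at each jump. This gives the bound $c_0\varepsilon$ as long as the solution is in Q. For $c_0\varepsilon\le1$, the bound keeps the solution in the interior of Q. The same argument applies to $\mathcal H$ and $\hat{\mathcal H}$, whose solutions solve $\mathcal H^\varepsilon$ while they are in Q.

A solution that never reaches $t+j\ge\tau$ has bounded speed and finitely many jumps, so it has a terminal limit. From that point it can either jump or, by Peano's theorem, flow in the interior of its flow set. It is therefore not maximal.

Finally, stop a maximal solution to $\mathcal H$ or $\hat{\mathcal H}$ at the first hybrid time with $t+j\ge\tau$, and extend it to a maximal solution to $\mathcal H^\varepsilon$. Its truncation is unchanged, so $\mathcal E\le\Delta_\varepsilon$. All truncated graphs lie in $[0,\tau]^2\times Q$. ∎

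### B. Reduction to a Volume Estimate

This subsection uses only (A1) and (A3). Let $L\ge1$ be a Lipschitz constant on Q for all $g_a,h_a,d_a,m_a$, and set

$$\delta:=(1+Lc_0)\varepsilon,\qquad\eta:=6L^2\delta/\kappa^2.$$

Suppose a point y of a free trajectory satisfies

$$|h_a(y)|\le\delta,\qquad m_a(y)>\eta.\tag{5}$$

Following $\pm\nabla h_a$ from y and using (A1), we find

$$y'\in\Gamma_a\quad\text{with}\quad|y-y'|\le\delta/\kappa,\quad m_a(y')\ge\eta/2.\tag{6}$$

For $\xi=g_a(y)$, condition (A3) at $y'$ gives $h_b(\xi)\le L^2\delta/\kappa$ and $\bar d(\xi)\le-\kappa\eta/2+L^2\delta/\kappa$. Hence

$$\max_bh_b(\xi)\le\eta,\qquad\bar d(\xi)<-\delta.\tag{7}$$

We use the following terminology.

- A duration s is *allowed from* ξ if $s=0$ or $\bar d(\Phi_r(\xi))\le\delta$ for all $r\in[0,s]$.
- $S_j(x)$ is the set of *schedules* $\sigma=(a_0,s_0,\dots,a_{j-1},s_{j-1})$ such that, for each $i<j$, $s_i$ is allowed from $x_i$, $d_{a_i}(y_i)\ge-\delta$, and $t_{i+1}+i\le\tau$. The set $S_0(x)$ contains only the empty schedule.
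- A pair $(\Phi_s(x_j),t_j+s)$ is *reachable at level j* if it comes from a schedule in $S_j(x)$ and a duration s allowed from $x_j$, with $t_j+s+j\le\tau$.
- A pair $(y,t)$ is *singular* if, for some a, $|h_a(y)|\le\eta$ and at least one of the following holds: $|v_a(y)|\le\eta$; $|h_b(y)|\le\eta$ for some $b\ne a$; $t\in\{0,\tau,\tau-1,\dots,\tau-J\}$.
- A point $x\in K$ is *j-good* if no pair reachable at a level below j is singular.

By Lemma 3.2, the first j jumps of a solution to $\mathcal H^\varepsilon$ from x form a schedule in $S_j(x)$, provided $t_j+j-1\le\tau$.

**Lemma A.1** (Jump Windows)**.** *Let $0\le j\le J$ and let x be $(j+1)$-good. Then either $S_{j+1}(x)$ is empty, or there are a label a and continuous functions $\alpha<\beta$ on $S_j(x)$ such that*

$$S_{j+1}(x)=\{(\sigma,a,s):\sigma\in S_j(x),\ \alpha(\sigma)\le s\le\beta(\sigma)\}.$$

*In the latter case, $t_j+\beta+j<\tau$, no duration above β is allowed from $x_j$, and $y_j$ satisfies (5) for every schedule in $S_{j+1}(x)$.*

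*Proof.* We use induction on j and may assume $S_j(x)\ne\varnothing$. By the induction hypothesis, $S_j(x)$ is connected and has fixed labels.

The point $\xi=x_j$ satisfies (7). For $j\ge1$, this follows from (5) at $y_{j-1}$. For $j=0$, it holds because $x\in X$ and $(x,0)$ is nonsingular.

Put $T:=\tau-j-t_j$. Then $T\ne0$, since $\tau>0$ and, for $j\ge1$, the pair $(y_{j-1},t_j)$ is nonsingular. Thus T has constant sign on $S_j(x)$. If it is negative, $S_{j+1}(x)$ is empty. Assume it is positive, fix σ, and evaluate all functions along $s\mapsto\Phi_s(\xi)$.

*Case 1: $\bar d<-\delta$ on $[0,T]$.* Then σ has no extension in $S_{j+1}(x)$.

*Case 2: there is a first $\alpha\in(0,T]$ at which some $d_a$ equals $-\delta$.* Before α, the inequality $h_b\ge-\delta$ forces $v_b=d_b<0$. Hence $h_b\le\eta$ on $[0,\alpha]$ for every b.

At α we therefore have $-\delta\le h_a\le\eta$. Nonsingularity gives $|v_a|>\eta$, and $h_b<-\eta$ for $b\ne a$. Since $d_a=-\delta\ne v_a$ at α, we have $d_a=h_a$ near α. Minimality of α gives $v_a\ge0$ there. Thus $m_a>\eta$ at α.

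Let β be the largest allowed duration in $[0,T]$. On any interval $[\alpha,s]\subset[\alpha,\beta]$ where $m_a\ge\eta$, the function $d_a=h_a$ increases and stays in $[-\delta,\delta]$. A first point with $m_a=\eta$ would consequently be singular. So (5) holds on all of $[\alpha,\beta]$. Nonsingularity also excludes $\beta=T$. By maximality, $h_a=\delta$ at β, and $d_a>\delta$ just after β. The extensions of σ are exactly $(\sigma,a,s)$ with $s\in[\alpha,\beta]$.

Case 1 is open in σ. In Case 2, $\bar d<-\delta$ before α, and $\bar d=h_a$ has positive derivative near $[\alpha,\beta]$. So Case 2 is also open, with a locally constant label and continuous α and β. Connectedness of $S_j(x)$ completes the proof. ∎

Fix $j\le J$ and labels $a_0,\dots,a_j$. Regard the quantities in (2) as functions of

$$z=(x,s_0,\dots,s_j)\in\Omega_j:=K'\times[0,R]^{j+1},$$

and put $F_i(z):=h_{a_i}(y_i)$. Let W be of one of three types:

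- *grazing:* $W=v_{a_j}(y_j)$;
- *corner:* $W=h_b(y_j)$ with $b\ne a_j$;
- *time:* $W=t_{j+1}-t^*$ with $t^*\in[0,\tau]$.

The associated *event set* Z consists of those z for which x is j-good, the first j jumps form a schedule in $S_j(x)$, $s_j$ is allowed from $x_j$, and $|F_j|,|W|\le\eta$. By Lemma A.1, on Z each $y_i$ with $i<j$ satisfies (5) with $a=a_i$.

Let $\mathcal V(\varepsilon)$ be the supremum of $\operatorname{vol}(\pi Z)$ over all event sets.

**Lemma A.2** (Reduction)**.** *We have $\int_K\Delta_\varepsilon\le c(\varepsilon+\mathcal V(\varepsilon))$. Outside a set of volume at most $c\mathcal V(\varepsilon)$, the initial condition determines the sequence of guards up to τ.*

*Proof.* Let B be the compact set of points in K that are not $(J+1)$-good. Considering the lowest level with a singular reachable pair shows that B is covered by the projections of a bounded number of event sets. Hence $\operatorname{vol}B\le c\mathcal V(\varepsilon)$. Since $\Delta_\varepsilon$ is bounded, its integral over B is at most $c\mathcal V(\varepsilon)$.

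Let $x\in K\setminus B$, and let $j^*\le J+1$ be the largest index with $S_{j^*}(x)\ne\varnothing$. Consider a maximal solution to $\mathcal H^\varepsilon$ from x at a level $j<j^*$. It cannot flow longer than β, by Lemma A.1, and it cannot stop, by Lemma 3.2. So it jumps with the label given by Lemma A.1.

At level $j^*$, the quantity $\tau-j^*-t_{j^*}$ has a constant nonzero sign on $S_{j^*}(x)$. If the sign is negative, this level is absent from every truncation. If it is positive, every maximal solution flows on this level until $t=\tau-j^*$. All truncations therefore have the same levels and labels.

The set $I_j(x):=\{t_j(\sigma):\sigma\in S_j(x)\}$ is an interval or is empty, because $S_j(x)$ is connected. Corresponding jump times of two solutions differ by at most its length. Match each point of one graph with the point of the other that has the same level and the nearest time. Free trajectories are Lipschitz in their durations, so Lemma 3.2 gives

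$$\Delta_\varepsilon(x)\le c\Big(\varepsilon+\sum_{j=0}^{J}\operatorname{length}I_{j+1}(x)\Big).$$

The graph of $I_{j+1}$ over K is compact. For each $t^*$, the set $\{x\in K\setminus B:t^*\in I_{j+1}(x)\}$ lies in the projection of an event set of time type. Fubini's theorem gives $\int_{K\setminus B}\operatorname{length}I_{j+1}\le\tau\mathcal V(\varepsilon)$. ∎

### C. A Determinant Inequality

For an event set Z, let $F:=(F_0,\dots,F_j,W)$, where W is omitted if it is of grazing type. Then F is as smooth as the data, and $|F|\le\sqrt{j+2}\,\eta$ on Z.

**Lemma A.3.** *Under Assumption 3.3, for every $z\in Z$ and every n-frame E in $\mathbb R^{n+j+1}$,*

$$|\det(\pi E)|\le c\big(\eta+\|DF(z)E\|\big).\tag{8}$$

*Proof.* Write $\rho:=\eta+\|DF(z)E\|$. With derivatives taken in z, define

$$\Theta_i:=Dt_i\,E,\qquad Y_i:=Dy_i\,E,$$
$$U_i:=Dx_i\,E-f(x_i)\Theta_i,\qquad V_i:=Y_i-f(y_i)\Theta_{i+1}.$$

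These matrices are uniformly bounded, and $U_0=\pi E$. Differentiating $y_i=\Phi_{t_{i+1}-t_i}(x_i)$ and using $D\Phi_{s_i}(x_i)f(x_i)=f(y_i)$ gives $V_i=D\Phi_{s_i}(x_i)U_i$. By Liouville's formula,

$$|\det U_i|\le c|\det V_i|.\tag{9}$$

Let $i<j$ and $a=a_i$, and take $y'$ from (6) for $y=y_i$. Let $Y'$ be obtained by projecting the columns of $Y_i$ orthogonally onto $\nabla h_a(y')^\perp$. Since $\nabla h_a(y_i)^\top Y_i=DF_iE$, condition (A1) gives $\|Y'-Y_i\|\le c\rho$. The matrix $V':=Y'-f(y')\Theta_{i+1}$ satisfies

$$\Xi_a(y')V'=Dg_a(y')Y'-f(g_a(y'))\Theta_{i+1}.$$

Therefore $\|V'-V_i\|\le c\rho$ and $\|\Xi_a(y')V'-U_{i+1}\|\le c\rho$. Neither estimate involves $\|\Xi_a\|$. The determinant is Lipschitz on bounded sets, so (A2) yields

$$|\det V_i|\le\kappa^{-1}|\det U_{i+1}|+c\rho.\tag{10}$$

At the last level, with $a=a_j$, we have $\nabla h_a^\top V_j=DF_jE-v_a\Theta_{j+1}$ at $y_j$. We find a vector w with $|w|\ge\kappa$ and $|w^\top V_j|\le c\rho$ as follows.

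- In the grazing case, $|v_a|\le\eta$, so take $w=\nabla h_a$.
- In the time case, $\Theta_{j+1}=DW\,E$, so again take $w=\nabla h_a$.
- In the corner case, also $\nabla h_b^\top V_j=DW\,E-v_b\Theta_{j+1}$. Take $w=\lambda_1\nabla h_a+\lambda_2\nabla h_b$, where $(\lambda_1,\lambda_2)$ is a unit vector with $\lambda_1v_a+\lambda_2v_b=0$.

Thus $|\det V_j|\le c\rho$. Backward induction with (9) and (10) proves (8). ∎

### D. Volumes of Projections

**Lemma A.4.** *Let $P_\lambda$ be a definable family of $C^1$ maps on a neighborhood of a compact cube $\Omega\subset\mathbb R^m$. For $\mu>0$, let $Z_{\lambda,\mu}$ be the set of $z\in\Omega$ with $|P_\lambda(z)|\le1$ and*

$$|\det(\pi E)|\le\mu\big(1+\|DP_\lambda(z)E\|\big)\quad\text{for every n-frame }E.$$

*Then $\operatorname{vol}(\pi Z_{\lambda,\mu})\le c\mu$, with c independent of λ and μ.*

*Proof.* The sets $Z_{\lambda,\mu}$ form a definable family. Choose sections ζ by Proposition 2.2(i), and put $G:=(\zeta,P_\lambda\circ\zeta)$. These maps form a definable family with values in a fixed bounded box. Each is $C^1$ on an open set U of full measure in $\pi Z_{\lambda,\mu}$.

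At a point of U, write $D\zeta=EH$, where E is an n-frame and H is invertible. Put $A:=DP_\lambda E$. From $\pi EH=I$ we obtain

$$1\le\mu(1+\|A\|)|\det H|\le\sqrt2\,\mu\sqrt{\det(I+A^\top A)}\,|\det H|=\sqrt2\,\mu\sqrt{\det(DG^\top DG)}.$$

By the Cauchy–Binet formula,

$$\operatorname{vol}U\le\sqrt2\,\mu\sum_{\mathcal I}\int_U|\det DG_{\mathcal I}|,$$

where $G_{\mathcal I}$ runs over all choices of n components of G.

A point at which $\det DG_{\mathcal I}\ne0$ is isolated in its fiber. By Proposition 2.2(iii), the number of such points in a fiber is bounded independently of the fiber, λ, and μ. The change-of-variables formula bounds each integral by this number times the volume of a fixed box. ∎

### E. Proofs of Theorems 3.5 and 4.1

*Proof of Theorem 3.5.* By Lemmas 3.2 and A.2, it suffices to show $\operatorname{vol}(\pi Z)\le c\eta^\theta$ uniformly over event sets.

Suppose the data are analytic. Then F is analytic near $\Omega_j$, and $P:=F/(\sqrt{j+2}\,\eta)$ is a definable family with parameters η and $t^*$. By (8), Z lies in the set of Lemma A.4 with $\mu=c\eta$. There are finitely many levels, labels, and types, so the claim follows.

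Suppose the data are $C^k$, and put $m:=n+j+1$. Divide $\Omega_j$ into cubes of side $r\in[\eta^{1/k},2\eta^{1/k}]$. Every cube that meets Z lies in $\{|F_0|\le cr\}$. This set has volume at most $cr$. Indeed, (A1) and the $C^2$ bound give $\operatorname{vol}\{y\in Q:|h_{a_0}(y)|\le cr\}\le cr$, and $x\mapsto\Phi_{s_0}(x)$ is injective with Jacobian bounded below. Thus at most $cr^{1-m}$ cubes meet Z.

On such a cube $z_0+r[0,1]^m$, let $\tilde F$ be the Taylor polynomial of F at $z_0$ of degree $k-1$. Then

$$|F-\tilde F|\le cr^k,\qquad\|DF-D\tilde F\|\le cr^{k-1}.$$

Set $P(u):=\tilde F(z_0+ru)/(c_1r^k)$. For a large enough constant $c_1$, each u with $z_0+ru\in Z$ satisfies $|P(u)|\le1$. By (8), it also satisfies

$$|\det(\pi E)|\le cr^{k-1}\big(1+\|DP(u)E\|\big)$$

for all n-frames E. Polynomial maps of degree below k form a single definable family. Lemma A.4 and rescaling show that the part of Z in this cube projects to volume at most $cr^{n+k-1}$. Summing over the cubes,

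$$\operatorname{vol}(\pi Z)\le cr^{1-m}r^{n+k-1}=cr^{k-j-1}\le c\,\eta^{1-(J+1)/k}.\qquad∎$$

*Proof of Theorem 4.1.* Apply Proposition 2.1 on Q to the components of $f,g_a,h_a,v_a$, all of which are $C^k$, with W a small multiple of $N/\log N$. A minimum of two outputs is computed exactly by one more ReLU layer and does not increase the uniform error. The resulting model has at most N neurons and is ε-accurate with $\varepsilon=c(\log N/N)^{2k/n}$. Now apply (4). ∎

### F. Proof of Theorem 3.6

For small q, the cube Q keeps its defining property, and (ii) persists on Q and implies (A3) after decreasing κ. By Lemma A.2, it suffices to prove $\mathcal V(\varepsilon)\le c\varepsilon$. We work in the interior of Q. Let $\mathcal N$ be the union of the codimension-two manifolds $\{h_a=v_a=0\}$ and $\{h_a=h_b=0\}$, $a\ne b$.

*Step 1: distinct jump points.* Consider the open set of $(z,q)$ on which the pairs $(a_i,y_i)$, $i<j$, are distinct. There, $(x,q)\mapsto(y_0,\dots,y_j)$ is a submersion. Indeed, varying x moves $y_0$ in any direction. By interpolation, varying $q_{a_i}$ moves $y_{i+1}$ in any direction while fixing $y_0,\dots,y_i$.

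The parametric transversality theorem now shows that, for almost every q, zero is a regular value of $z\mapsto(F_0,\dots,F_j)$ on this set. The same holds for $(F_0,\dots,F_j,W)$ when W is of grazing or corner type.

*Step 2: cycles avoid $\mathcal N$.* A cycle with $\ell\le J$ jumps consists of distinct pairs $(a_i,w_i)$ with $h_{a_i}(w_i)=0$, and durations $s_i$, such that

$$(g_{a_i}+q_{a_i})(w_i)=\Phi_{-s_{i+1}}(w_{i+1}),$$

with indices modulo ℓ. The pairs $(w,s)$ range over a manifold of dimension $n\ell$. For each pair, these equations impose $n\ell$ independent affine conditions on q. The triples $(w,s,q)$ therefore form an affine bundle whose dimension equals that of the space of q.

If an arc of the cycle meets $\mathcal N$, its endpoint lies in a fixed null subset of its guard. Indeed, endpoints with $v_a=0$ lie in a manifold of dimension $n-2$. By the implicit function theorem, the others lie in countably many smooth images of open subsets of the manifolds forming $\mathcal N$. The corresponding triples form a null subset of the bundle, so their projection to q is null. For almost every q, no such cycle meets $\mathcal N$.

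*Step 3: limits of event sets.* Fix q as in Steps 1 and 2. Fix a level, labels, and a type, leaving $t^*$ free. Let z be a limit of points of the event sets as $\varepsilon\to0$. Then all $F_i(z)$ vanish, and each arc has zero duration or lies in C. An arc in C that starts in X stays in X, since $h_b>0$ forces $v_b\le0$ on C. By (ii), all arcs lie in X, and every arc after the first starts off the guards.

We claim that $(F_0,\dots,F_j,W)$ has surjective derivative at z. For the time type, it suffices to check $(F_0,\dots,F_j)$, because the direction $(f(x),-1,0,\dots,0)$ annihilates every $DF_i$ but not $DW$. If the pairs $(a_i,y_i)$, $i<j$, are distinct, the claim follows from Step 1.

Otherwise, let $l<j$ be the first index at which a pair repeats. The resulting cycle avoids $\mathcal N$. Each of its arcs therefore meets the guards only at its endpoint, where it leaves X transversally through a single guard. The trajectory is then forced to repeat the cycle. So $y_j\notin\mathcal N$, and W must be of time type. Step 1 applies to $(F_0,\dots,F_l)$. For $i>l$, we have $\partial F_i/\partial s_i=v_{a_i}(y_i)\ne0$, while the earlier components do not depend on $s_i$. This proves the claim.

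*Step 4: covering.* Cover the compact set of limits by finitely many charts with bounded distortion in which $F_0,\dots,F_j,W$ are $j+2$ of the $n+j+1$ coordinates. Changing $t^*$ only translates one coordinate. For small ε, each event set lies in these charts, with those $j+2$ coordinates confined to intervals of length $2\eta$. It is covered by $c\eta^{1-n}$ balls of radius $c\eta$, so its projection has volume at most $c\eta$. ∎

### G. Proof of Proposition 5.1

Use the state $(u,y)\in\mathbb R^2$ and the data

$$f=(1,0),\qquad d=h=y-\gamma(u),\qquad g(u,y)=(u,\ y-\gamma(u)+\chi(u)).$$

Here γ and χ are smooth with bounded first derivatives, γ is a decreasing bijection of $\mathbb R$, and $\chi\le\gamma-1$. The reset is area preserving and bi-Lipschitz. Conditions (A1) and (A3) hold, and $\det\Xi=\chi'/\gamma'$. The unique solution at height y flows to $u=\gamma^{-1}(y)$ and jumps to height $T(y):=\chi(\gamma^{-1}(y))$.

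*(i)* Take $\gamma(u)=-u$, $\chi=\gamma-1$, $\tau=3/2$, and $K=[-1,0]^2$. Let $\hat d=h+\varepsilon$, and keep f and g exact. On the strip $1/2<-(u+y)\le1/2+\varepsilon$, the truncated model solution has a point with $j=1$ and the nominal one does not. Hence $\mathcal E\ge1$ on a set of area at least $c\varepsilon$.

*(ii)* For $0\le i\le J$, put

$$\ell_i:=\varepsilon^{(1-1/k)^{J-i}},\qquad B_i:=[-4i,-4i+\ell_i],\qquad w:=\frac{\tau-J}{3J+4}.$$

We first choose T. For $1\le i\le J$, let T map $B_{i-1}$ into $B_i$ as a zigzag with slopes $\pm1$, starting from $T(-4(i-1))=-4i$. Its linear pieces have length $\ell_i$, except that the last may be shorter. There are at most $2\ell_{i-1}/\ell_i=2\ell_i^{-1/k}$ pieces. Interpolate linearly between the bands $B_0,\dots,B_{J-1}$, and continue with slope one above and below them. Then $1\le|T'|\le2$ on each piece, and $T(y)\le y-1$.

Fix a smooth increasing bijection of $[0,1]$ whose derivatives all vanish at both ends. Build γ from descending rescaled copies of it, called steps, with $\gamma(0)=\ell_0$:

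- each linear piece of T in $B_{i-1}$ is traversed by one step of width $w\ell_i^{1/k}$;
- each gap between consecutive bands, and the band $B_J$, is traversed by one step of width w;
- all remaining steps have height one and width w.

The ratio of height to k-th power of width is bounded over all steps. Thus the derivatives of γ of orders $1,\dots,k$ are bounded independently of ε. Since T is affine on the range of each step, $\chi:=T\circ\gamma$ is smooth and obeys similar bounds. Also $|\det\Xi|=|T'|\ge1$. So Q, κ, and the $C^k(Q)$ bounds can be chosen independently of ε.

Let $K=[-2w,-w]\times[0,1]$. From a point of K with $y\in B_0$, the nominal solution has height in $B_J$ after J jumps. The step for $B_J$ ends by time $(3J+3)w<\tau-J$. Along this whole step, $|h|\le\ell_J=\varepsilon$, so $\mathcal H^\varepsilon$ can make the next jump at either end. The two truncations end at times differing by w. Therefore $\Delta_\varepsilon\ge w$ on a set of area $w\ell_0$, as required.

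*(iii)* Put $w:=(\tau-1)/6$. Let b be smooth and strictly increasing on $[0,w]$, vanishing to infinite order at zero. Choose the profiles so that

$$\gamma(u)=-u\ \text{ for }u\le w,\qquad\gamma(2w+s)=\chi(s)=-4-b(s)\ \text{ for }s\in[0,w].$$

Let $K=[-2w,-w]\times[-w,0]$ and $\rho:=b^{-1}(\varepsilon)$. A solution starting at height $-s$, with $0\le s\le\rho$, jumps to height $-4-b(s)$. It then has $|h|\le\varepsilon$ for all $u\in[2w,2w+\rho]$, and this interval ends by time $5w<\tau-1$. As in (ii), it follows that

$$\int_K\Delta_\varepsilon\ge w\,b^{-1}(\varepsilon)^2.$$

Choosing b to vanish fast enough at zero makes the right-hand side at least $\omega(\varepsilon)$ for all small ε. ∎
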